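# A short proof of the error bound for saddle point mirror descent, with a sharp correction of its stochastic version

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tremba and Nazin (2013) bounded the duality gap of a mirror descent algorithm with three parameter sequences. The setting is a convex-concave function on compact convex sets, with bounded subgradients and strongly convex proxy functions. We prove their deterministic theorem, with the same constants, by a one-step induction showing that a certain function stays nonnegative. No conjugate functions, Bregman distances or regret decompositions are used. Their stochastic theorem turns out to be false as printed. We prove that it holds when the maximum is taken outside the expectation. It holds for the expected gap itself after multiplication by 2, provided the stochastic subgradients have bounded second moments and are unbiased given the whole past. The proof needs no auxiliary run of the algorithm. Two examples show that, over all admissible parameters, neither the factor 2 nor this form of unbiasedness can be dispensed with.**

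## I. INTRODUCTION

Our subject is the error bound for the algorithm which Tremba and Nazin [15] proposed for the convex-concave problem

$$\min_{x\in X}\max_{y\in Y}q(x,y). \tag{1}$$

Their motivation was the robust PageRank problem of [4]. They state the bound for exact subgradients [15, Theorem 1] and again for stochastic ones [15, Theorem 2]. Both statements are derived from a lemma on Legendre–Fenchel transforms. That lemma rests on the Lipschitz continuity of their gradients, an integral formula and biconjugation.

This paper makes two contributions. First, Theorem 1 of [15] is proved in full directly from the definition of strong convexity. The induction step is a single displayed line, and it treats both players at once.

Second, the stochastic statement is settled. It cannot be proved as printed, because it is false. The last step of its proof in [15] moves a maximum inside an expectation. We prove the bound that is valid before this step. Assuming unbiasedness given the whole past, we also show that the step costs at most a factor 2, and that this factor is optimal. The usual auxiliary sequence of iterates is replaced by the conditional expectations of the maximizer, to which the same two elementary inequalities apply as in the deterministic case.

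Section II fixes the notation. Section III reviews the known proofs and states the results, and Section IV applies them to robust PageRank. All proofs are in Section V.

## II. PRELIMINARIES

Let $X\subset\mathbb R^N$ and $Y\subset\mathbb R^M$ be nonempty compact convex sets. The two spaces carry norms $\|\cdot\|_x$, $\|\cdot\|_y$, with dual norms $\|\cdot\|_{*,x}$, $\|\cdot\|_{*,y}$. We write $z=(x,y)$ and $Z=X\times Y$.

### A. Saddle point problem

The function $q:Z\to\mathbb R$ is continuous, convex in $x$ and concave in $y$. The gap of a point of $Z$ is

$$\Delta(\widehat x,\widehat y)\doteq\max_{(x,y)\in Z}\big(q(\widehat x,y)-q(x,\widehat y)\big)\ge0 .$$

### B. Proxy functions

The proxy functions $V:X\to\mathbb R_+$ and $T:Y\to\mathbb R_+$ are bounded and lower semicontinuous, so the minima below are attained. They are strongly convex with moduli $\alpha_x,\alpha_y>0$. For $V$ this means that

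$$V((1-\tau)x+\tau x')\le(1-\tau)V(x)+\tau V(x')-\tfrac{\alpha_x}{2}\tau(1-\tau)\|x'-x\|_x^2 \tag{2}$$

for all $x,x'\in X$ and $\tau\in[0,1]$, and likewise for $T$. Their minima are denoted $V_*,T_*$ and their suprema $V^*,T^*$.

### C. Subgradients

At each point of $Z$ we fix a subgradient $q_x$ in $x$ and a supergradient $q_y$ in $y$. Put $F\doteq(q_x,-q_y)$. Adding the two inequalities that define $q_x(z')$ and $q_y(z')$ gives

$$q(x',y)-q(x,y')\le F(z')^T(z'-z),\qquad z,z'\in Z. \tag{3}$$

## III. MIRROR DESCENT ALGORITHM (MDA)

Mirror descent originates in [9], and the version studied here is a form of dual averaging [3], [10]. Its deterministic bound is usually obtained in one of two ways. The first, used in [3], [10], [15], goes through the smoothness of the conjugate of the proxy function. The second, from online learning, decomposes the regret through the optimal values of successive subproblems and then applies a separate stability lemma; see [6] and [12, Chapter 7]. Our proof needs neither the conjugate nor the decomposition. It never compares consecutive iterates and never takes a subgradient of $V$ or $T$.

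Its closest relative is the induction on relaxed estimate sequences of Nesterov and Shikhman [11]. For Theorem 1 alone, our argument streamlines that idea, and we claim no new mechanism.

In the stochastic case the maximizer in $\Delta$ depends on the noise. The difference between a maximum of expectations and an expected maximum is illustrated in [1], and a similar faulty exchange in another paper is pointed out in [2]. For general norms the standard remedy is to construct and analyze a second mirror descent sequence driven by the noise [8]. We instead telescope the proxy function along the Doob martingale of the maximizer. This device comes from Pisier's martingale inequalities [13] and from the Bayesian regret analysis of Lattimore and Szepesvári [5], which extends [14]. In particular, Lemma 1(b) below appears in Bregman form in [5]. We have not found its use for the expected gap, or the optimality of the factor 2, in the literature.

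Our remarks on [15] concern the conference text. We have not compared it with the later article [7].

### A. Deterministic MDA: Algorithm 1

Fix in advance positive weights $\gamma_k$, $k\ge1$, and positive non-decreasing sequences $\beta_k,\delta_k$, $k\ge0$. Starting from $\zeta_0=0$ and $\eta_0=0$, put

$$\begin{aligned}
\zeta_k&=\zeta_{k-1}+\gamma_k\phi_k, & x_k&=\operatorname*{argmin}_{x\in X}\big(\zeta_k^Tx+\beta_kV(x)\big),\\
\eta_k&=\eta_{k-1}-\gamma_k\psi_k, & y_k&=\operatorname*{argmin}_{y\in Y}\big(\eta_k^Ty+\delta_kT(y)\big).
\end{aligned}\tag{4}$$

The formulas on the right also define $x_0,y_0$. The minimizers are the points denoted $-\nabla W_{\beta_k}(\zeta_k)$ and $-\nabla U_{\delta_k}(\eta_k)$ in [15]. Algorithm 1 uses $\phi_k=q_x(z_{k-1})$ and $\psi_k=q_y(z_{k-1})$, and returns

$$(\overline x_n,\overline y_n)=\frac1{\Gamma_n}\sum_{k=1}^n\gamma_kz_{k-1},\qquad\Gamma_n\doteq\sum_{k=1}^n\gamma_k .$$

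Define $R_n\doteq\beta_nV^*-\beta_0V_*+\delta_nT^*-\delta_0T_*$ and

$$B_n(a,b)\doteq\frac1{\Gamma_n}\left(R_n+\sum_{k=1}^n\frac{\gamma_k^2}{2}\left(\frac{a^2}{\alpha_x\beta_{k-1}}+\frac{b^2}{\alpha_y\delta_{k-1}}\right)\right).$$

*Theorem 1 (deterministic MDA, [15, Theorem 1]):* If $\|q_x\|_{*,x}\le L_{*,x}$ and $\|q_y\|_{*,y}\le L_{*,y}$ on $Z$, then for every $n\ge1$ Algorithm 1 satisfies

$$\Delta(\overline x_n,\overline y_n)\le B_n(L_{*,x},L_{*,y}).$$

□

### B. Stochastic MDA: Algorithm 2

Algorithm 2 runs (4) with random vectors $\phi_k,\psi_k$ such that

$$\mathbb E\|\phi_k\|_{*,x}^2\le\mathbb L_{*,x}^2,\qquad\mathbb E\|\psi_k\|_{*,y}^2\le\mathbb L_{*,y}^2. \tag{5}$$

Write $\mathbb B_n\doteq B_n(\mathbb L_{*,x},\mathbb L_{*,y})$. In [15] unbiasedness is required given the past iterates:

$$\mathbb E\{(\phi_k,-\psi_k)\mid z_0,\dots,z_{k-1}\}=F(z_{k-1}). \tag{6}$$

The customary condition, which implies (6), uses the whole past $\mathcal F_{k-1}\doteq\sigma(\phi_t,\psi_t:t<k)$:

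$$\mathbb E\{(\phi_k,-\psi_k)\mid\mathcal F_{k-1}\}=F(z_{k-1}). \tag{7}$$

*Theorem 2 (stochastic MDA):* Let Algorithm 2 satisfy (5).

(a) Under (6), $\ \mathbb E\big(q(\overline x_n,y)-q(x,\overline y_n)\big)\le\mathbb B_n$ for every fixed $(x,y)\in Z$.

(b) Under (7), $\ \mathbb E\,\Delta(\overline x_n,\overline y_n)\le2\,\mathbb B_n$. □

Theorem 2 of [15] asserts that $\mathbb E\,\Delta(\overline x_n,\overline y_n)\le\mathbb B_n$ under (5) and (6). Part (b) departs from it in the constant and in the hypothesis. Both changes are needed.

*Proposition 1:* Over all problems and parameter sequences allowed above, the supremum of $\mathbb E\,\Delta(\overline x_n,\overline y_n)/\mathbb B_n$ is

(a) equal to $2$ under (5) and (7);

(b) infinite under (5) and (6). □

### C. Choice of parameters

For positive $a,b,V^*,T^*$, take

$$\gamma_k=1,\qquad\beta_k=a\sqrt{\frac{k+1}{\alpha_xV^*}},\qquad\delta_k=b\sqrt{\frac{k+1}{\alpha_yT^*}}.$$

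Since $\sum_{k\le n}k^{-1/2}\le2\sqrt n$, we get

$$B_n(a,b)\le\frac{2\sqrt{n+1}}{n}\left(a\sqrt{\frac{V^*}{\alpha_x}}+b\sqrt{\frac{T^*}{\alpha_y}}\right). \tag{8}$$

Formula (10) of [15] lacks the leading 2. Substitution into Theorem 1 does not give that formula, and we do not use it.

## IV. APPLICATION TO THE ROBUST PAGERANK

Let $A$ be a column-stochastic $N\times N$ matrix, $N\ge2$, and let $\varepsilon>0$. The problem is to find the minimum $f^*$ of $f(x)=\|Ax-x\|_2+\varepsilon\|x\|_2$ on the standard simplex $X$. It has the form (1), where $Y$ is the Euclidean unit ball and

$$q(x,y)=y^T(Ax-x)+\varepsilon\|x\|_2 .$$

Moreover, $f(\overline x_n)-f^*\le\Delta(\overline x_n,\overline y_n)$.

As in [15], use the $\ell_1$-norm with $V(x)=\ln N+\sum_ix^{(i)}\ln x^{(i)}$, and the $\ell_2$-norm with $T(y)=\frac12\|y\|_2^2$. Then $\alpha_x=\alpha_y=1$, $V^*=\ln N$ and $T^*=\frac12$. The gradients obey

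$$\big\|A^Ty-y+\varepsilon x/\|x\|_2\big\|_\infty\le2+\varepsilon,\qquad\|Ax-x\|_2\le2 .$$

With $a=2+\varepsilon$ and $b=2$, Theorem 1 and (8) yield

$$f(\overline x_n)-f^*\le\frac{2\sqrt{n+1}}n\Big((2+\varepsilon)\sqrt{\ln N}+\sqrt2\Big).$$

The randomization of [15] draws fresh indices at every step. Given the whole past, $\chi$ is uniform on $\{1,\dots,N\}$ and $\omega$ has distribution $x_{k-1}$. With $(x,y)=z_{k-1}$ and coordinate vectors $e_i$, it uses

$$\phi_k=Ny^{(\chi)}A^Te_\chi-y+\varepsilon x/\|x\|_2,\qquad\psi_k=Ae_\omega-x .$$

Thus (7) holds. We have $\|\psi_k\|_2\le2$ and $\|\phi_k\|_\infty\le N|y^{(\chi)}|+1+\varepsilon$, while $\mathbb E(Ny^{(\chi)})^2\le N$. So (5) holds with the constants $a=\sqrt N+1+\varepsilon$ and $b=2$. For these values, Theorem 2(b) and (8) yield

$$\mathbb Ef(\overline x_n)-f^*\le\frac{4\sqrt{n+1}}n\Big((\sqrt N+1+\varepsilon)\sqrt{\ln N}+\sqrt2\Big).$$

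The orders of convergence announced in [15] are therefore correct.

## V. PROOFS

We combine the two players by setting

$$\begin{aligned}
h_k(z)&\doteq\beta_kV(x)+\delta_kT(y), & D_k(z)&\doteq\tfrac12\big(\alpha_x\beta_k\|x\|_x^2+\alpha_y\delta_k\|y\|_y^2\big),\\
g_k&\doteq\gamma_k(\phi_k,-\psi_k), & c_k&\doteq\frac{\gamma_k^2}2\left(\frac{\|\phi_k\|_{*,x}^2}{\alpha_x\beta_{k-1}}+\frac{\|\psi_k\|_{*,y}^2}{\alpha_y\delta_{k-1}}\right).
\end{aligned}$$

Then $z_k$ minimizes $(g_1+\dots+g_k)^Tz+h_k(z)$ on $Z$. Also $h_k\ge h_{k-1}$ and $R_n=\sup h_n-\min h_0$. The inequality $st\le\frac12\mu s^2+\frac1{2\mu}t^2$, applied to each player, gives

$$|g_k^Tv|\le D_{k-1}(v)+c_k,\qquad v\in\mathbb R^{N+M}. \tag{9}$$

The only other tool is the following standard consequence of (2). Theorem 1 uses part (a) alone.

*Lemma 1:* Let $H$ be the sum of $h_k$ and a fixed affine function. The inequality

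$$H(w)-H(p)\ge D_k(w-p)$$

holds (a) for every $w\in Z$, if $p$ minimizes $H$ on $Z$; (b) in expectation, if $w$ is a random point of $Z$ and $p$ is its conditional expectation given some $\sigma$-field. □

*Proof of Lemma 1:* For $0<\tau<1$, the definition (2) rearranges to

$$H(w)-H(p)\ge(1-\tau)D_k(w-p)+\frac{H(p+\tau(w-p))-H(p)}{\tau}.$$

In case (a) the fraction is nonnegative. In case (b) its mean is nonnegative by Jensen's inequality, since $p+\tau(w-p)$ has conditional expectation $p$. Let $\tau\to0$. ■

*Lemma 2:* For arbitrary vectors $\phi_k,\psi_k$ in (4) and every $z\in Z$,

$$\sum_{k=1}^ng_k^T(z_{k-1}-z)\le R_n+\sum_{k=1}^nc_k .$$

□

*Proof of Lemma 2:* It suffices to show that the functions

$$H_k(z)\doteq h_k(z)-\min h_0+\sum_{t=1}^k\big(g_t^T(z-z_{t-1})+c_t\big)$$

are nonnegative on $Z$. This is clear for $k=0$. Suppose $H_{k-1}\ge0$. Since $z_{k-1}$ minimizes $H_{k-1}$, Lemma 1(a) improves this to $H_{k-1}(z)\ge D_{k-1}(z-z_{k-1})$. By $h_k\ge h_{k-1}$ and (9),

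$$H_k(z)\ge D_{k-1}(z-z_{k-1})+g_k^T(z-z_{k-1})+c_k\ge0 .$$

■

*Proof of Theorem 1:* Put $\bar g_k\doteq\gamma_kF(z_{k-1})$. Convexity, concavity and (3) give, for every $z\in Z$,

$$\Gamma_n\big(q(\overline x_n,y)-q(x,\overline y_n)\big)\le\sum_{k=1}^n\gamma_k\big(q(x_{k-1},y)-q(x,y_{k-1})\big)\le\sum_{k=1}^n\bar g_k^T(z_{k-1}-z). \tag{10}$$

In Algorithm 1 we have $\bar g_k=g_k$. By Lemma 2, the right side is at most $R_n+\sum_kc_k\le\Gamma_nB_n(L_{*,x},L_{*,y})$. Maximize over $z$. ■

*Proof of Theorem 2:* Inequality (10) and Lemma 2 hold for every realization. By (5), all terms are integrable and $R_n+\sum_k\mathbb Ec_k\le\Gamma_n\mathbb B_n$.

(a) For fixed $z$, condition (6) gives $\mathbb E\,\bar g_k^T(z_{k-1}-z)=\mathbb E\,g_k^T(z_{k-1}-z)$. Take expectations in (10) and in Lemma 2.

(b) Let $u\in Z$ attain the maximum in $\Delta(\overline x_n,\overline y_n)$. We take the lexicographically first maximizer, so that $u$ is measurable. Put $w_k\doteq\mathbb E\{u\mid\mathcal F_k\}\in Z$. Conditioning on $\mathcal F_{k-1}$ with (7), and then on $\mathcal F_k$, we obtain

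$$\mathbb E\,\bar g_k^T(z_{k-1}-u)=\mathbb E\,g_k^T(z_{k-1}-w_{k-1})=\mathbb E\,g_k^T(z_{k-1}-u)+\mathbb E\,g_k^T(w_k-w_{k-1}).$$

Sum over $k$. By (10) with $z=u$, the left side is at least $\Gamma_n\mathbb E\,\Delta(\overline x_n,\overline y_n)$. By Lemma 2 with $z=u$, the first terms on the right add up to at most $\Gamma_n\mathbb B_n$. For the second terms, (9), Lemma 1(b) and $h_{k-1}\le h_k$ give

$$\mathbb E\,g_k^T(w_k-w_{k-1})\le\mathbb Ec_k+\mathbb ED_{k-1}(w_k-w_{k-1})\le\mathbb Ec_k+\mathbb Eh_k(w_k)-\mathbb Eh_{k-1}(w_{k-1}).$$

The sum telescopes and is at most $\sum_k\mathbb Ec_k+R_n\le\Gamma_n\mathbb B_n$. ■

*Proof of Proposition 1:* Both examples use Euclidean norms, the proxy functions $V=T=\frac12|\cdot|^2$ with $\alpha_x=\alpha_y=1$, and one fair random sign $\xi=\pm1$.

(a) The upper bound is Theorem 2(b). For the lower bound, we let one noisy step reach almost to the boundary, after which exact steps make half a turn.

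Let $X=Y$ be the unit disc in $\mathbb R^2=\mathbb C$. Let $q(x,y)=y^TJx$, where $J$ is multiplication by $i$. Then $q_x=-iy$, $q_y=ix$ and $\Delta(x,y)=|x|+|y|$. Take $\beta_k=\delta_k=1$, so that $R_n=1$ and $z_0=0$. For an integer $m\ge3$ put

$$n=m+1,\qquad t=\tan(\pi/m),\qquad r=\cos^m(\pi/m).$$

At the first step use $\gamma_1=1$ and $\psi_1=-\phi_1=r\xi$. At all later steps use $\gamma_k=t$ and exact gradients. Since $F(0)=0$, condition (7) holds, and (5) holds with $\mathbb L_{*,x}=\mathbb L_{*,y}=1$.

While the points $-\zeta_k,-\eta_k$ lie in the disc, they equal $x_k,y_k$. Since $1+it=e^{i\pi/m}/\cos(\pi/m)$, induction gives

$$x_k=y_k=(1+it)^{k-1}r\xi,\qquad|x_k|\le1,\qquad1\le k\le n .$$

In particular, $x_n=-\xi$. From $x_0=0$ and $itx_{k-1}=x_k-x_{k-1}$ for $k\ge2$, we get

$$\Gamma_n|\overline x_n|=\Gamma_n|\overline y_n|=|x_n-x_1|=1+r .$$

Also $\Gamma_n\mathbb B_n=2+mt^2$. Hence, for either value of $\xi$,

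$$\frac{\Delta(\overline x_n,\overline y_n)}{\mathbb B_n}=\frac{2(1+r)}{2+mt^2}\longrightarrow2\qquad(m\to\infty).$$

Already for $m=10$ the ratio is about $1.05$, which contradicts [15, Theorem 2].

(b) Here the noise accumulates in $\zeta_k$ while the iterates reveal nothing about it. Let $m$ be a positive multiple of 3, and put

$$X=[0,1],\qquad Y=[0,3],\qquad q(x,y)=x(1-y)+y/\sqrt m .$$

Take $n=7m/3$, $\gamma_k=1$ and $\beta_k=\delta_k=\sqrt m$. Use $\phi_k=(1+\xi)(1-y_{k-1})$ for $k\le m$, and exact derivatives for all other $\phi_k$ and for all $\psi_k$.

We have $x_k=0$ whenever $\zeta_k\ge0$. Also, for $k\le n$, we have $y_k=k/m$ as long as $x_0=\dots=x_{k-1}=0$. By induction, $z_k=(0,k/m)$ for all $k\le m$, whatever the value of $\xi$. These iterates are not random, so (6) holds. Moreover, $|\phi_k|\le2$, $|\psi_k|\le1$ and $R_n=5\sqrt m$, whence $\mathbb B_n=O(m^{-1/2})$.

On the event $\xi=1$ we have $\zeta_m=m+1$. For $m<k\le n$, induction gives $x_k=0$, because

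$$\zeta_k=m+1-\sum_{j=0}^{k-m-1}\frac jm\ \ge\ m+1-\frac{8m}{9}>0 .$$

On this event, therefore, $\overline x_n=0$ and $\overline y_n=\frac76-\frac1{2m}$. Consequently

$$\Delta(\overline x_n,\overline y_n)\ge q(0,\overline y_n)-q(1,\overline y_n)=\frac16-\frac1{2m}.$$

Since the gap is always nonnegative, $\mathbb E\,\Delta(\overline x_n,\overline y_n)\ge\frac1{12}-\frac1{4m}$. The ratio to $\mathbb B_n$ tends to infinity. ■

## VI. CONCLUSIONS AND FUTURE WORKS

### A. Conclusions

The deterministic bound of [15] follows from the fact that each step preserves $H_k\ge0$. In the stochastic case, under (5) and (7), the same bound is paid twice: once along the iterates and once along the conditional expectations of the maximizer. Proposition 1 shows that the second payment cannot be reduced in general.

### B. Future works

The example attaining the factor 2 uses unequal weights. We leave open the best constant for the schedule of Section III-C. It would also be of interest to extend the martingale argument to parameters chosen during the run and to bounds that hold with high probability.
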